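# A Law of the Iterated Logarithm for the Memory of Sequential Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential tests based on the law of the iterated logarithm (LIL) adapt to an unknown signal while storing only a few numbers. We ask how many memory states this adaptation needs when the clock is counted as memory. For a coin of unknown mean $\delta\to0$, with $L=\ln\ln(1/\delta)$, we prove three sharp results: (a) the number of states needed is $\frac12L/\delta$ to leading order; (b) if the test must also stop at the LIL rate $O(L/\delta^2)$, the constant jumps from $1/2$ to $e/2$; and (c) with $sL/\delta$ states and $s$ large, the best stopping time is $(2+\frac1{6s^2}+O(s^{-3}))L/\delta^2$, so the classical optimal constant $2$ is never attained. The lower bounds hold for all randomized time-invariant machines. The constructions extend to nonparametric two-sample and independence testing.

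## 1 Introduction

A sequential test of power one reads data until it can reject the null hypothesis. It rejects a true null with probability at most $\alpha$, and it eventually rejects under every alternative. Balsubramani and Ramdas [2] build such tests by comparing a random walk with an LIL envelope. They stress two features: the stopping time adapts to the difficulty of the problem, and the test runs in constant space.

Constant space there means a constant number of registers. Those registers hold the walk and its elapsed time or variance, and they grow without bound. Time appears essential, because the envelope depends on it. This suggests a question: *how much must an adaptive test remember, and can it be optimal in memory and in stopping time at once?*

Each resource is understood in a setting that ignores the other. With unlimited memory, adapting to an unknown mean $\delta$ takes about $2L/\delta^2$ samples [8, 16]. With unlimited samples and *known* $\delta$, a test needs order $1/\delta$ states [10]. We treat both resources together, with $\delta$ unknown, and find the following.

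- **(A)** Memory has its own LIL. The sharp number of states is $\frac12L/\delta$, attained by a single counter with no clock.
- **(B)** Stopping within *any* constant factor of the optimal time multiplies this number by exactly $e$.
- **(C)** No test with $O(L/\delta)$ states is first-order optimal in time. With $sL/\delta$ states, the least relative excess is asymptotic to $1/(12s^2)$.

Both (B) and (C) are costs of adaptation. They disappear for a test that is told $\delta$, even when it must collect the same amount of evidence.

Section 2 sets up the model and gives (A). Section 3 gives (B) and (C), and Section 4 treats nonparametric problems. The longer proofs are in the appendices.

## 2 Detecting Bias with Little Memory

Under $P_\delta$ we observe i.i.d. flips $A_1,A_2,\dots\in\{-1,+1\}$ of mean $\delta\in[0,1)$. We test
$$H_0:\delta=0\qquad\text{vs.}\qquad H_1:\delta>0.$$
Throughout, $L=L(\delta)=\ln\ln(1/\delta)$, $r_\delta=\frac{1+\delta}{1-\delta}$ and $[S]=\{1,\dots,\lfloor S\rfloor\}$.

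A *test* is a machine with states $\{0,1,2,\dots\}$, a fixed initial state $Z_0$, and two transition kernels $\Pi_+,\Pi_-$. On reading $A_n$ it draws $Z_n\sim\Pi_{A_n}(Z_{n-1},\cdot)$. State $0$ is absorbing and means rejection. The kernels are arbitrary and fresh randomness is free, but any record of time must be kept in the state.

The stopping time and the memory used are
$$\tau=\inf\{n:Z_n=0\},\qquad M=\sup_nZ_n,$$
so a run occupies about $\log_2M$ bits. The test has level $\alpha\in(0,1)$ if $P_0(\tau<\infty)\le\alpha$. For $s<\infty$ and $t\le\infty$, define the *success* event
$$\mathcal S_\delta=\{\tau<\infty,\ \ M\le sL/\delta,\ \ \tau\le tL/\delta^2\}.$$
A test has **cost $(s,t)$** if $P_\delta(\mathcal S_\delta)\to1$ as $\delta\downarrow0$.

### 2.1 A Test with One Counter

Let $w_0=1$, and for $x\ge1$ let
$$w_x=\frac{c}{(x+2)\ln(x+2)\,(\ln\ln(x+2))^2},$$
where $c$ makes $\sum_{x\ge1}w_x=\alpha$. The counter starts at $1$. On a flip $-1$ it moves up by one. On a flip $+1$ it moves from $x$ to $x-1$ with probability $w_x/w_{x-1}$, and otherwise stays put. The gambler's ruin formula gives, for integer $S$,
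$$P_\delta(M>S)=\Big(\sum_{x=0}^Sw_xr_\delta^{\,x}\Big)^{-1}.\tag{1}$$

**Type I Error.** For $\delta=0$, equation (1) gives $P_0(M=\infty)=1/(1+\alpha)$. So the level is at most $\alpha$.

**Type II Error.** For $\delta>0$ the series diverges. The counter therefore stays bounded, and it reaches $0$ almost surely.

**Memory.** Take $S=\lfloor sL/\delta\rfloor$. The last $\lfloor1/\delta\rfloor$ terms in (1) sum to at least a constant times $e^{(2s-1)L}/L^3$. This diverges when $s>1/2$.

We have proved the first half of the following theorem.

**Theorem 1.** *The counter has level $\alpha$, power one, and cost $(s,\infty)$ for every $s>1/2$. Conversely, for $s<1/2$, every level-$\alpha$ test satisfies*
$$\liminf_{\delta\downarrow0}P_\delta(\tau<\infty,\ M\le sL/\delta)\le\alpha .$$

### 2.2 Discussion

The counter replaces the moving envelope by a weak drift away from rejection. This drift barely lets a fair coin escape, and any bias overcomes it. The counter uses $\log_2(1/\delta)+\log_2L-1+o(1)$ bits. Storing the pair $(n,\sum_{i\le n}A_i)$ takes about $3\log_2(1/\delta)$ bits.

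The counter is slow, however. Its expected stopping time is
$$\frac2{1+\delta}\sum_{x\ge1}\frac{r_\delta^{1-x}}{w_x}\asymp\frac{L^2\ln(1/\delta)}{\delta^2}.$$
We show next that every test with so few states misses the LIL rate.

## 3 Stopping at the LIL Rate

Our main object is the frontier
$$t^*(s)=\inf\{t:\text{some level-}\alpha\text{ test has cost }(s,t)\},$$
with $\inf\emptyset=\infty$. To describe it, put $g(\sigma)=2\sigma^2/(2\sigma-1)$ for $\sigma>1/2$, and $g(\sigma)=\infty$ otherwise. Its minimum is $g(1)=2$. Also put
$$g_-(\sigma)=g(\min\{\sigma,1\})=\sup_{0\le c<1}\frac{2(1-2c\sigma)}{(1-c)^2}.\tag{2}$$
For $\sigma>1/2$ the supremum is attained at $c=(1/\sigma-1)_+$.

### 3.1 A Test for a Known Bias

Our building block is $\mathrm{Walk}(\theta,f,n)$, where $\theta\le1/2$. Its position starts at zero. It moves down on a flip $-1$. On a flip $+1$ it moves up with probability $1/r_\theta$, and otherwise stays put. It *passes* on reaching $n$ and *fails* on reaching $-f$.

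Under $P_\delta$ its drift is $(\delta-\theta)/(1+\theta)$, and $(r_\theta/r_\delta)^{\text{position}}$ is a martingale. Hence
$$P_\delta(\text{pass})\le e^{-2(\theta-\delta)n}\ \text{ if }\delta<\theta,\qquad P_\delta(\text{fail})\le e^{-2(\delta-\theta)f}\ \text{ if }\delta>\theta.\tag{3}$$

An adaptive test spreads its error over all scales, leaving about $1/\ln(1/\delta)=e^{-L}$ for scale $\delta$. The natural benchmark is therefore a test that knows $\delta$ but must have level $e^{-L}$.

**Proposition 2.** *Allow a different test for each $\delta$, of level $e^{-L}$. For $s>1/2$, the infimum of the $t$ for which cost $(s,t)$ is possible equals $g_-(s)$.*

So the benchmark reaches the LIL rate for every $s>1/2$, and the optimal constant $2$ at $s=1$.

### 3.2 An Adaptive Test

Fix $s,\ell>0$ with $b:=e^\ell/(2s\ell)<1$. Take an integer $m\ge2$ so large that $q:=e^{\ell/m}<1/b$, and set
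$$\theta_k=q^{-k},\qquad f_k=\Big\lceil\frac{(\ln k)^{1/3}}{\theta_k}\Big\rceil,\qquad n_k=\Big\lceil\frac{m+1}{m^2}\cdot\frac{\ln k}{2\theta_k}\Big\rceil .$$
We use two kinds of walk.

- *Gate* $k$ is $\mathrm{Walk}(\theta_k/b,f_k,f_k)$. It is short, and checks whether $\theta_k<b\delta$.
- *Rail* $k$ is $\mathrm{Walk}(\theta_k,f_k,n_k)$. It is long, and supplies a fraction $1/m$ of the evidence.

The test runs as follows.

1. Set $k=k_0$, a large multiple of $m$.
2. Run gate $k$. If it fails, add $m$ to $k$ and repeat this line.
3. Run rail $k$. If it fails, replace $k$ by the least multiple of $m$ that is at least $k+m^2$, and go to line 2.
4. If $m$ divides $k+1$, reject $H_0$.
5. Run gate $k+1-m$. Replace $k$ by $k+1-m$ if it passes, and by $k+1$ if it fails. Go to line 3.

The state consists of the current line, the index of the current walk, and its position. We number states in increasing order of that index. Rejection requires passing $m$ rails in a row. The count of passes is $k\bmod m$, so it needs no extra storage. This lets nearby values of $\delta$ share most of their rails.

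### 3.3 Memory and Stopping Time

Define
$$\overline t(s)=\inf_{\ell>0}\int_0^1g(s\ell e^{-\ell v})\,dv,\qquad \underline t(s)=\inf_{\ell>0}\int_0^1g_-(s\ell e^{-\ell v})\,dv .$$

**Theorem 3.** *For every $\alpha\in(0,1)$ and $s>0$,*
$$\underline t(s)\le t^*(s)\le\overline t(s).$$
*The upper bound is approached by the tests of Section 3.2, which have power one. In particular, $t^*(s)$ is finite if and only if $s>e/2$, and*
$$t^*(s)=\frac12\ln\frac1{s-e/2}+O(1)\qquad\text{as }s\downarrow e/2 .$$

The curve $\underline t$ equals $2$ for $s\ge e$. A second lower bound shows that the construction is also asymptotically optimal at that end.

**Theorem 4.** *For every $\alpha\in(0,1)$,*
$$t^*(s)=2+\frac1{6s^2}+O(s^{-3})\qquad\text{as }s\to\infty .$$
*Since $t^*$ is nonincreasing, it follows that $t^*(s)>2$ for every $s$.*

### 3.4 Discussion

In bits, reaching the LIL rate costs $\log_2e\approx1.44$ more than the minimum. Eventually each further bit divides the excess stopping time by four.

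We do not determine $t^*(s)$ exactly between the two ends. The following numerical values, rounded outward, show the size of the gap.

| $s$ | 1.4 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| $\underline t(s)$ | 2.88 | 2.37 | 2.02 | 2.00 |
| $\overline t(s)$ | 2.92 | 2.43 | 2.10 | 2.03 |

The lower bounds view any test as a gambler whose wealth is the null probability of rejecting from its current state. Two facts drive them.

First, a fast test can rarely pass back and forth between low-numbered and high-numbered states. Otherwise it would also do so under a larger bias, where the high-numbered states are forbidden. So states added for a smaller bias must do their work without help from the earlier ones. This is the structure of online bidding, whose optimal ratio is $e$.

Second, each state places a fixed bet, and that bet is efficient for only a narrow range of $\delta$. The constant in Theorem 4 is the resulting quantization error.

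## 4 Further Extensions

**Two-Sample Tests.** The statistics of [2] are sums of i.i.d. increments $H_i$, with mean $0$ under the null and mean $\Delta>0$ otherwise. Suppose $|H_i|\le1$. Round $H_i$ to $+1$ with probability $(1+H_i)/2$, and to $-1$ otherwise. This produces a coin of mean exactly $\Delta$, so all our constructions apply with $\delta=\Delta$.

For mean testing with $\|X\|,\|Y\|\le1/2$, take $H_i=(X_{2i-1}-Y_{2i-1})^\top(X_{2i}-Y_{2i})$. Then $\Delta=\|\mathbb EX-\mathbb EY\|^2$.

**Other Tests and Scope.** The kernel and distance covariance increments of [2] can be used in the same way when they are bounded, after rescaling. Here $M$ counts the memory carried between increments, and excludes the workspace for computing one increment. Rounding gives up adaptation to small variance. Our lower bounds apply to any machine that must handle all increment laws on $[-1,1]$. We make no such claim for tests that use the raw vectors in other ways.

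## 5 Related Work

**Tests of power one.** Farrell [8] proved that the iterated logarithm in the stopping time is necessary, with the sharp constant. Robbins and Siegmund [16] analyzed the expected sample size of mixture tests. Agrawal, Ram and Ramdas [1] extend Farrell's rate to general hypothesis classes, and Orabona [15] characterizes the expected time of mixture betting tests. These results do not restrict the number of states.

**Finite memory.** Hellman and Cover [10] found the optimal error of a time-invariant machine for two known hypotheses and unlimited data. Lemma 5 below is a state-by-state form of their bound. Our walks are in the style of their machines, and the counter is a chain of the type studied by Lamperti [12].

Later work treats estimation [13, 3] and adversarial sources [14]; see the survey [4]. Chaining small tests at different thresholds appears in [3]. Measuring growing memory by the largest state number follows [9]. A free clock gives a different theory [7, 5, 17]. We know of no earlier sharp memory bound, or time–memory tradeoff, for tests of power one.

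**Proof techniques.** Comparison with an intermediate hypothesis goes back to Hoeffding [11]. The ratio $e$ for randomized online bidding is proved in [6]. Our interleaved rails play the role of the random offset used there. The reduction from arbitrary tests to bidding, in Appendix D, is the main new step.

## 6 Conclusion

An adaptive sequential test needs order $\delta^{-1}\ln\ln(1/\delta)$ states. The sharp constant is $1/2$ with no time limit and $e/2$ at the LIL rate, and no constant suffices for first-order optimal time. The exact frontier at intermediate $s$, and the constants for deterministic machines, remain open.

## A Proof of Theorem 1

Write $\Pi_\theta=\frac{1+\theta}2\Pi_++\frac{1-\theta}2\Pi_-$, and let $P^x_\delta$ be the law of the test started at $x$. The next two lemmas underlie all the lower bounds.

**Lemma 5.** *Let $U$ be a finite set of states and let $\theta:U\to[0,1)$. Let $h\ge0$ be a bounded function with $\Pi_0h=h$ on $U$. Put $\Gamma=\prod_{x\in U}r_{\theta(x)}$ and*
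$$F(z)=\int_0^z\prod_{x\in U:\,h(x)\le w}r_{\theta(x)}^{-1}\,dw .$$
*Then $z/\Gamma\le F(z)\le z$, and $\Pi_{\theta(x)}(F\circ h)(x)\le F(h(x))$ for all $x\in U$.*

*Consequently, suppose the flip read in each state $x\in U$ has mean $\theta(x)$. Then the probability that the first exit from $U$ lands in a given set is at most $\Gamma$ times its null value.*

*Proof.* The bounds on $F$ are clear. Fix $x\in U$, and write $z=h(x)$ and $\theta=\theta(x)$. If $z=0$, then $h$ also vanishes at the next state. Otherwise let $c=F'(z-)$. The function $F$ is concave and $F'(z+)\le c/r_\theta$, so
$$F(z')-F(z)\le(c/r_\theta)(z'-z)_+-c(z'-z)_-.$$
Under $\Pi_0(x,\cdot)$, the variables $(h-z)_+$ and $(h-z)_-$ have a common mean $\mu$. Also $(1-\theta)\Pi_0\le\Pi_\theta\le(1+\theta)\Pi_0$. So the mean increment of $F\circ h$ is at most $c\mu[(1+\theta)/r_\theta-(1-\theta)]=0$.

For the last claim, take $h$ to be the null probability of the exit in question and apply optional stopping. ∎

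**Lemma 6.** *Suppose a level-$\alpha$ test has $\liminf_{\delta\downarrow0}P_\delta(\mathcal S_\delta)>\alpha+p$, where $p>0$. Fix $R\ge1$. There are arbitrarily small $d$ with the following property. Put*
$$\Lambda=L(d),\qquad S=\Lambda^2/d,\qquad h(x)=P_0^x(\tau<\infty,\ M\le S).$$
*For every $\delta\in[d/R,d]$, some state $x_\delta$ satisfies*
$$h(x_\delta)\le e^{-\Lambda},\qquad P_\delta^{x_\delta}(\mathcal S_\delta)\ge p.\tag{4}$$

*Proof.* For integers $k\ge16$, let $E_k=\{\tau<\infty,\ e^k/\ln k<M\le e^k\ln^2k\}$. On $E_k$ we have $|k-\ln M|\le2\ln\ln k$. So $\sum_k\mathbf 1_{E_k}/\ln\ln k$ is bounded by a constant. Since $\sum_k1/(k\ln k\ln\ln k)$ diverges, infinitely many $k$ have $P_0(E_k)\le1/(k\ln k)$. For such a $k$ take $d=e^{-k}$, so that $\Lambda=\ln k$.

Let $\xi$ be the first state visited above $S'=1/(d\Lambda)$, if there is one. Then $\mathbb E_0[h(\xi);\,\xi\text{ exists}]=P_0(E_k)$. Markov's inequality gives $P_0(h(\xi)>e^{-\Lambda})\le1/\Lambda$. Also $P_0(\tau<\infty,\ M\le S')\le\alpha$.

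By Lemma 5 with $U=[S']$, both probabilities grow by a factor of at most $r_d^{S'}=1+o(1)$ under $P_\delta$. So for large $k$ we have $P_\delta(\mathcal S_\delta,\ h(\xi)\le e^{-\Lambda})\ge p$. On this event the path after $\xi$ is itself successful, and the strong Markov property gives (4). ∎

*Proof of the converse in Theorem 1.* Suppose the limit inferior exceeds $\alpha$. Apply Lemma 6 with $R=1$ and $t=\infty$, and then Lemma 5 with $U=[s\Lambda/d]$. This gives
$$p\le r_d^{s\Lambda/d}e^{-\Lambda}=e^{(2s-1+o(1))\Lambda},$$
so $s\ge1/2$. ∎

**Convention.** The remaining lower bounds use the setting of Lemma 6, with $t<\infty$. We freeze the chain when it exceeds $S$, so that $h(Z_n)$ is a null martingale. Success is unaffected, since $sL/\delta\le S$ for small $d$. Error terms refer to $d\to0$ and are uniform in $\delta\in[d/R,d]$. In particular, $L=(1+o(1))\Lambda$.

## B Proof of Proposition 2

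**Lemma 7.** *Let $U=[sL/\delta]$ and $\theta:U\to[0,\delta]$. Start from a state with $h\le e^{-\Lambda}$. Outside an event of $P_\delta$-probability $o(1)$, success implies*
$$\Lambda\le2\sum_{x\in U}\theta(x)+\frac12\sum_{n<\tau}(\delta-\theta(Z_n))^2+o(\Lambda).$$

*Proof.* Stop on leaving $U$ or at time $\lfloor tL/\delta^2\rfloor$. Let $Q$ be the law under which the flip read in state $x$ has mean $\theta(x)$. By Lemma 5,
$$\ln Q(\mathcal S_\delta)\le-\Lambda+2\sum_x\theta(x)+o(\Lambda).$$
Let $D_n$ be the log-likelihood ratio of $P_\delta$ to $Q$. For every $c$ we have $P_\delta(\mathcal S_\delta,\ D_\tau\le c)\le e^cQ(\mathcal S_\delta)$. So, up to probability $o(1)$, success implies $D_\tau\ge\Lambda-2\sum_x\theta(x)-o(\Lambda)$.

The increments of $D_n$ are $O(\delta)$, with conditional means $\frac12(\delta-\theta(Z_n))^2+O(\delta^3)$. The martingale part of $D_n$ thus has variance $O(\Lambda)$. By Doob's inequality it stays within $\pm\Lambda^{2/3}$ with probability $1-o(1)$. ∎

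*Proof of Proposition 2.* The error terms in Lemma 7 do not depend on the test. Apply it with $d=\delta$ and $\theta\equiv c\delta$, starting from the initial state. We get $1\le2cs+(1-c)^2t/2$ for all $c\in[0,1)$. By (2), $t\ge g_-(s)$.

Conversely, fix $1/2<\sigma<\min\{s,1\}$. Run $\mathrm{Walk}(\delta/(2\sigma),\lceil L^{1/3}/\delta\rceil,\lceil\sigma L/\delta\rceil)$ once, and reject if it passes. By (3), the level is at most $e^{-L}$ and the power tends to one. By Chebyshev's inequality, the duration is at most $(g(\sigma)+o(1))L/\delta^2$ with probability tending to one. Now let $\sigma\uparrow\min\{s,1\}$. ∎

## C Proof of Theorem 3: Upper Bound

### C.1 The Two Curves

The function $g(e^{-w})=e^{-w}+1/(2-e^w)$ is convex on $w<\ln2$, with its minimum at $0$. So $w\mapsto g_-(e^{-w})$ is convex and nondecreasing. Also $\ell v-\ln s-\ln\ell$ is jointly convex in $(s,\ell)$. It follows that $\underline t$ is convex and nonincreasing.

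An antiderivative of $g(\sigma)/\sigma$ is $\Phi(\sigma)=\sigma+\frac12\ln(2\sigma-1)$. So the integrals defining the two curves are finite exactly when $s\ell e^{-\ell}>1/2$. Such an $\ell$ exists exactly when $s>e/2$.

As $s\downarrow e/2$, every such $\ell$ is $1+O(\sqrt{s-e/2})$. Using $s\ell e^{-\ell}\le s/e$ for the lower curve and $\ell=1$ for the upper one gives
$$\frac{\Phi(1)-\Phi(s/e)}{1+O(\sqrt{s-e/2})}\le\underline t(s)\le\overline t(s)\le\Phi(s)-\Phi(s/e).$$
Both ends equal $\frac12\ln\frac1{s-e/2}+O(1)$. It remains to prove $\underline t\le t^*\le\overline t$.

### C.2 Analysis of the Adaptive Test

The expected duration of $\mathrm{Walk}(\theta,f,n)$ is at most $2(f+n)/|\delta-\theta|$, by Wald's identity. It is also at most $3(f+n)^2$. Indeed, the squared distance from the endpoint that the walk drifts away from grows by at least $1/3$ per step on average.

Call the period between leaving line 2 and either returning to it or rejecting an *attempt*. An attempt begun at $k$ uses indices in $(k-m^2,k+m)$. If it fails, line 2 resumes at an index in $(k,k+2m^2]$.

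**Type I Error.** By (3), rail $k$ passes with null probability at most $k^{-(m+1)/m^2}$. An attempt needs $m$ such passes, and at most one attempt begins at each index. So the level is at most $\sum_{k\ge k_0}(k-m^2)^{-1-1/m}$. This is below $\alpha$ for large $k_0$.

**Type II Error.** Fix $\delta>0$. By (3), the chance that gate $k$ passes and the ensuing attempt rejects tends to one as $k\to\infty$. So the power is one.

**Early Stopping.** Let $\delta\to0$, and let $k^*$ be the least $k$ with $\theta_k\le b\delta$. Then $\ln k^*\sim L$. Fix a large constant $D$.

First consider all executions of line 2, and all attempts, that begin below $k^*-D$. They use each index a bounded number of times, and only indices with $\theta_k\ge2\delta$. Their expected total duration is therefore $O(q^{-2D}L/\delta^2)$. Unless the test has rejected, line 2 then reaches an index in $[k^*-D,\,k^*-D+2m^2]$.

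Let $I=\{k^*-1,\dots,k^*+m\}$. By (3) and Chebyshev's inequality, with probability $1-o(1)$ any bounded number of subsequent walks obey these rules:

- gate $k$ fails if $k\le k^*-2$, and passes if $k\ge k^*+1$;
- each gate takes time $o(L/\delta^2)$;
- each rail $k\in I$ passes within $(1+o(1))n_k/(\delta-\theta_k)$ steps.

By the first rule, line 2 ends at an index in $I$, and line 5 maps $I$ into $I$. So the test rejects after $m$ distinct rails from $I$.

Put $\sigma_k=\delta/(2\theta_k)$. Since $D$ was arbitrary, with probability tending to one
$$\frac{\delta^2\tau}L\le\frac{m+1}{m^2}\sum_{k\in I}g(\sigma_k)+o(1).$$
The $\sigma_k$ form a geometric sequence of ratio $q$, and $s\ell e^{-\ell}\le\sigma_{k^*}<qs\ell e^{-\ell}$. So as $m\to\infty$, this Riemann sum tends to $\int_0^1g(s\ell e^{-\ell v})\,dv$, uniformly in $\delta$.

**Memory.** Index $k$ has at most $n_k+5f_k$ states. On the same event no index exceeds $k^*+m$. Summing the geometric series gives
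$$\frac{\delta M}L\le\frac{m+1}{m^2}\cdot\frac{qs\ell}{1-1/q}+o(1),$$
and the main term tends to $s$ as $m\to\infty$.

The integral is continuous in $s$ wherever it is finite. Running the construction with a slightly smaller $s$ therefore proves $t^*(s)\le\overline t(s)$. ∎

## D Proof of Theorem 3: Lower Bound

Suppose a level-$\alpha$ test has cost $(s,t)$ with $t<\infty$. Fix $\omega>0$ and an integer $J$, and apply Lemma 6 with $R=e^{J\omega}$. For $1\le i\le J$ set
$$u_i=e^{-i\omega},\qquad\delta_i=u_id,\qquad S_i=sL(\delta_i)/\delta_i,\qquad \mathbb P_i=P_{\delta_i}^{x_{\delta_i}}.$$
Let $\zeta_i\in\{0,1,\dots,\infty\}$ be the first time the state exceeds $S_i$.

Fix a large $K$ and put $n=\lceil K^2/d^2\rceil$. *Block* $b$ is the path over the times $bn,\dots,(b+1)n$. The first $N=\lceil tL(\delta_J)/(n\delta_J^2)\rceil$ blocks cover every successful run, and we count only these. Note that $N\asymp\Lambda/K^2$.

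For $\delta\le d$ and an event $E$ determined by $a$ steps, the Cauchy–Schwarz inequality gives
$$P^x_\delta(E)\le e^{ad^2}P^x_0(E)^{1/2},\qquad P^x_0(E)\le e^{ad^2}P^x_\delta(E)^{1/2}.\tag{5}$$

The proof has four steps. We find layers of states that the test rarely moves between. We bound the speed at which one layer can raise $h$. We average over levels of $h$, and finally solve the resulting bidding problem.

### D.1 Layers

**Lemma 8.** *For small $d$ there are disjoint sets $B_j\subseteq\{0\}\cup[S_j]$, $1\le j\le J$, with the following property. Under each $\mathbb P_i$, the expected number of blocks that begin before $\zeta_i$ and are not contained in one of $B_1,\dots,B_i$ is at most $N/K^2$.*

*Proof.* Let $v_j(x)=\mathbb E_0^x[e^{-\zeta_j/n}]$. Then $v_1\ge\dots\ge v_J$, and $v_j=1$ above $S_j$. The process $e^{-a/n}v_j(Z_a)$, $a\ge0$, is a null supermartingale.

Fix $\kappa\in(0,1)$ and an integer $m$. By the pigeonhole principle, some $\eta\in\{\kappa,\kappa^2,\dots,\kappa^m\}$ satisfies
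$$\sum_{i,j,b}\mathbb P_i\Big(\min_{\text{block }b}v_j\in(\kappa\eta,\eta]\Big)\le J^2N/m .$$
Put $C_j=\{v_j\le\eta\}$ and $C_0=\emptyset$. These sets increase with $j$. Let $B_j=C_j\setminus C_{j-1}$.

Say that block $b$ *leaks from* $C_j$ if it meets $C_j$ but block $b+1$ is not contained in $C_j$. From a state with $v_j\le\kappa\eta$, the null probability of leaving $C_j$ within $2n$ steps is at most $e^2\kappa$, by the maximal inequality. Apply (5) and the strong Markov property at the first such state in the block. The expected number of leaks under $\mathbb P_i$, summed over $j$, is then at most
$$N\big(J^2/m+Je^{2K^2+3}\sqrt\kappa\big).$$
Choose $m$ and $\kappa$, depending only on $J$ and $K$, to make this at most $N/(2K^2)$.

Say that $C_j$ *splits* a block if the block meets both $C_j$ and its complement. If $C_j$ splits blocks $b<b'$, then some block in $[b,b')$ leaks from $C_j$. Otherwise, by induction, block $b'$ would lie inside $C_j$. So the expected number of split blocks is at most $N/(2K^2)+J$.

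A block that starts in $C_i$ and is split by no $C_j$ lies in one of $B_1,\dots,B_i$. It remains to count the blocks that start outside $C_i$.

Let $a=\lceil\ln(2/\eta)\rceil$. If $v_i(x)>\eta$, then $P_0^x(\zeta_i\le an)\ge\eta/2$. By (5), $P^x_{\delta_i}(\zeta_i\le an)\ge c$, where $c=e^{-2a(K^2+1)}\eta^2/4$. Hence
$$c\sum_b\mathbb P_i(bn<\zeta_i,\ Z_{bn}\notin C_i)\le\sum_b\mathbb P_i(bn<\zeta_i\le(b+a)n)\le a .$$
Since $\eta\ge\kappa^m$, the quantity $a/c+J$ stays bounded as $d\to0$, while $N\to\infty$. ∎

### D.2 Crossing One Window

Put $Y_a=\ln h(Z_a)$. A *window* is an interval $W=(y,y+K]$ with $y+K<0$. For $0<\beta<1/2$ and $\sigma\ge0$, define
$$\psi_\beta(\sigma)=\max_{0\le c\le1-\beta}\frac{2(1-2\beta)\,[1-\beta-2(1+\beta)c\sigma]}{(1-c)^2}.$$
This function is positive, bounded, continuous and nonincreasing. By (2), it increases to $g_-$ as $\beta\downarrow0$.

**Lemma 9.** *Let $\delta\le d$, with $d$ small given $\beta$. Let $B$ be a set of states at which $\ln h\in W$, and suppose $Y_0\le y$. Let $\nu$ be the first time that $Y>y+K$, and let $T_W$ count the earlier times at which $Y\in W$. The $P_\delta$-probability that*

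- *$\nu\le n$,*
- *all $T_W$ of those visits are to states in $B$, and*
- *$\delta^2T_W\le K\psi_\beta(\delta|B|/K)$*

*is at most $(K^2+2)e^{-\beta^2K}$.*

*Proof.* Let $\sigma=\delta|B|/K$, and let $c$ attain $\psi_\beta(\sigma)$. Take $F$ from Lemma 5, with $\theta=c\delta$ on $B$ and $\theta=0$ elsewhere in $[S]$. Put $G=(F\circ h)^\beta$. Hölder's inequality and Lemma 5 give
$$\Pi_\delta G(x)\le G(x)\,\Big\|\frac{1+\delta A}{1+\theta(x)A}\Big\|_{L^{1/(1-\beta)}(P_{\theta(x)})}.$$

When $\theta(x)=0$, this norm is at most the $L^2$ norm, and so at most $1+\delta^2$. For $x\in B$, a Taylor expansion bounds its logarithm by
$$\frac\beta{2(1-\beta)}(1-c)^2\delta^2(1+O(\delta))\le\beta\gamma,\qquad\text{where }\gamma=\frac{(1-c)^2\delta^2}{2(1-2\beta)}.$$

Let $V_a=G(Z_a)\exp(-\beta\gamma\,\#\{l<a:Z_l\in B\})$. Stop it at $\nu$, at time $n$, or on reaching a state outside $B$ with $\ln h\in W$, whichever comes first. Its expected increment is nonpositive in $B$, and at most $\delta^2e^{\beta y}$ below the window. So its final mean is at most $(1+n\delta^2)e^{\beta y}\le(K^2+2)e^{\beta y}$.

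For small $d$ we have $|B|\ln r_{c\delta}\le2(1+\beta)c\sigma K$. So on the event in the lemma,
$$\beta^{-1}\ln V_\nu\ge y+K-2(1+\beta)c\sigma K-\gamma T_W\ge y+\beta K .$$
Markov's inequality finishes the proof. ∎

### D.3 Averaging over Windows

**Lemma 10.** *There are nonnegative random variables $\rho_1,\dots,\rho_J$ such that, for every $i$,*
$$\mathbb E\Big[u_i\sum_{j\le i}\rho_j\Big]\le s,\qquad\mathbb E\,g_-\Big(u_i\max_{j\le i}\rho_j\Big)\le t.\tag{6}$$

*Proof.* Fix $\beta$, then take $K$ large and $d$ small. Consider the $\lceil\Lambda/K\rceil-1$ consecutive windows that start at $-\Lambda$. Put
$$\rho_j(W)=\frac dK\,\#\{x\in B_j:\ln h(x)\in W\}.$$
For a uniformly random window, the first inequality of (6) holds up to $o(1)$, because the disjoint sets $B_1,\dots,B_i$ lie in $\{0\}\cup[S_i]$.

A successful run under $\mathbb P_i$ takes $Y$ from at most $-\Lambda$ to $0$, so it passes every window. Say that $W=(y,y+K]$ is *crossed in block $b$* if the first passages above $y$ and above $y+K$ both occur in $(bn,(b+1)n]$. The *rise* of block $b$ is the maximum of $Y-Y_{bn}$ over the block. It is taken to be zero if $h(Z_{bn})=0$.

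We discard four kinds of window. Each kind has expected count at most $N$ on the success event.

1. *Windows not crossed in any single block.* Each contains the running maximum of $Y$ at the start of some block. So there are at most $N$.
2. *Windows crossed in a block of rise above $K^3$.* By the maximal inequality and (5), a rise exceeds $z$ with probability at most $e^{K^2+1-z/2}$. A block of rise $z$ crosses at most $z/K$ windows. For large $K$, this contributes at most one window per block in expectation.
3. *Other windows crossed in a block not contained in one of $B_1,\dots,B_i$.* There are at most $K^2$ per such block. Lemma 8 applies, because $\zeta_i=\infty$ on success.
4. *Other windows crossed in a block contained in some $B_j$, with $\delta_i^2T_W\le K\psi_\beta(u_i\rho_j(W))$.* Given $Z_{bn}$, there are at most $K^2$ candidate windows and $J$ layers. By Lemma 9, the expected count per block is at most $JK^2(K^2+2)e^{-\beta^2K}$. This is at most $1$ for large $K$.

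Success has probability at least $p$. So some successful run has at most $4N/p$ discarded windows, which is a fraction $O(1/K)$ of all windows. On that run, every remaining window satisfies
$$\delta_i^2T_W\ge K\psi_\beta\Big(u_i\max_{j\le i}\rho_j(W)\Big).$$
Also $\sum_WT_W\le\tau\le tL(\delta_i)/\delta_i^2$. Since $\psi_\beta$ is bounded, a uniformly random window satisfies
$$\mathbb E\,\psi_\beta\Big(u_i\max_{j\le i}\rho_j(W)\Big)\le t+O_\beta(1/K)+o(1).$$

Now let $\beta\to0$, choosing $K$ and $d$ at each stage so that all error terms vanish. The vectors $\rho(W)$ have bounded means, so a subsequence converges in law. Fatou's lemma gives the first inequality of (6) for the limit. For each fixed $\beta_0$, the second holds with the bounded continuous function $\psi_{\beta_0}$ in place of $g_-$. Monotone convergence completes the proof. ∎

### D.4 The Bidding Problem

We have $u_i-u_{i+1}\le\omega u_i$. Summation by parts and (6) give
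$$\mathbb E\sum_ju_j\rho_j=\mathbb E\Big[\sum_{i<J}(u_i-u_{i+1})\sum_{j\le i}\rho_j+u_J\sum_{j\le J}\rho_j\Big]\le s(J\omega+1).$$

Divide $\{1,\dots,J\}$ into maximal intervals on which $\max_{j\le i}\rho_j$ is constant. On an interval $I$ with first element $j$, that maximum is $\rho_j$. Put $\ell=\omega|I|$. Since $g_-$ is nonincreasing,
$$\omega\sum_{i\in I}g_-(u_i\rho_j)\ge\int_0^\ell g_-(e^\omega u_j\rho_je^{-z})\,dz\ge\ell\;\underline t\Big(\frac{e^\omega u_j\rho_j}\ell\Big).$$

The lengths $\ell$ sum to $J\omega$. Sum over the intervals, divide by $J\omega$ and take expectations. Since $\underline t$ is convex and nonincreasing, (6) and Jensen's inequality give
$$t\ge\underline t\Big(e^\omega s\Big(1+\frac1{J\omega}\Big)\Big).$$

Let $\omega\to0$ with $J\omega\to\infty$. By Section C.1, $\underline t$ is continuous on $(e/2,\infty)$, diverges as $s\downarrow e/2$, and is infinite for $s\le e/2$. Hence $t\ge\underline t(s)$. ∎

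## E Proof of Theorem 4

**Upper bound.** For large $s$, choose $\ell=1/s+O(s^{-2})$ with $s\ell e^{-\ell/2}=1$. Since $g(e^{-w})=2+2w^2+O(w^3)$,
$$\overline t(s)\le\frac1\ell\int_{-\ell/2}^{\ell/2}g(e^{-w})\,dw=2+\frac1{6s^2}+O(s^{-3}).$$

**Lower bound.** Suppose a level-$\alpha$ test has cost $(s,t)$ with $t<\infty$, and apply Lemma 6. Define the *bet* $\lambda(x)\in[-1,1]$ of a state $x\in[S]$ by
$$\Pi_\pm h(x)=(1\pm\lambda(x))\,h(x),$$
with $\lambda(x)=0$ when $h(x)=0$. The bet does not depend on $\delta$. Put $e_\delta(x)=\min\{|\lambda(x)-\delta|,\delta\}$.

**Lemma 11.** *Outside an event of $P_\delta^{x_\delta}$-probability $o(1)$, success implies*
$$\frac12\sum_{n<\tau}e_\delta(Z_n)^2\le\frac{\delta^2\tau}2-\Lambda+o(\Lambda).$$

*Proof.* Stop as in Lemma 7. Note that $h(Z_0)>0$ by (4), and let
$$V_n=\frac{h(Z_n)}{h(Z_0)\prod_{i\le n}(1+\delta A_i)},\qquad\beta=\Lambda^{-1/4}.$$
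In state $x$, put $v=(\lambda(x)-\delta)A/(1+\delta A)$, where $A$ is the next flip. Under $P_\delta$ this variable has mean zero. It also satisfies $v\ge-1$ and $|v|/(1+|v|)\ge e_\delta(x)/(1+2\delta)$.

By Jensen's inequality given $A$, one step multiplies the conditional mean of $V^\beta$ by at most $\mathbb E_\delta(1+v)^\beta$. Taylor's theorem gives
$$(1+v)^\beta\le1+\beta v-\frac{\beta(1-\beta)}2\Big(\frac{|v|}{1+|v|}\Big)^2.$$
Therefore
$$V_n^\beta\exp\Big(\frac{\beta(1-\beta)}{2(1+2\delta)^2}\sum_{i<n}e_\delta(Z_i)^2\Big)$$
is a supermartingale. It stays below $e^{\sqrt\Lambda}$ with probability $1-o(1)$.

On success, $h(Z_\tau)=1$. Doob's inequality, used as in Lemma 7, then gives $\ln V_\tau\ge\Lambda-\delta^2\tau/2-o(\Lambda)$ up to probability $o(1)$. Combine the two bounds, noting that $\sum_{n<\tau}e_\delta(Z_n)^2=O(\Lambda)$. ∎

Put $\kappa=t/2-1$, which is nonnegative by Theorem 3. Fix $z\in(0,1)$, and weight each state by how well its bet suits $\delta$:
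$$w_\delta(x)=\Big(1-\frac{(\lambda(x)/\delta-1)^2}{z^2}\Big)_+ .$$
Define the normalized time, weighted time and weighted number of states by
$$T=\frac{\delta^2\tau}{2\Lambda},\qquad T_w=\frac{\delta^2}{2\Lambda}\sum_{n<\tau}w_\delta(Z_n),\qquad m(\delta)=\frac\delta\Lambda\sum_{x\in[sL/\delta]}w_\delta(x).$$

*Each bias needs many suitable states.* By (4), some successful run satisfies both Lemma 11 and Lemma 7 with $\theta=z\delta w_\delta$. On this run $T\le1+\kappa+o(1)$.

Since $e_\delta^2\ge z^2\delta^2(1-w_\delta)$, Lemma 11 gives $z^2(T-T_w)\le T-1+o(1)$. Hence
$$T_w\ge1-\kappa/z^2-o(1).$$
Since $(1-zw)^2\le1-z(2-z)w$ for $w\in[0,1]$, Lemma 7 gives
$$1\le2z\,m(\delta)+T-z(2-z)T_w+o(1).$$
Together these yield, uniformly in $\delta\in[d/R,d]$,
$$m(\delta)\ge1-\frac z2-\frac\kappa{z^2}-o(1).\tag{7}$$

*Each state suits few biases.* Let $\Lambda'=L(d/R)$. A state $x$ contributes to $m(\delta)$ only if $\lambda(x)>0$ and $\delta\le\delta_x:=\min\{d,s\Lambda'/x\}$. Substitute $v=\lambda(x)/\delta-1$, so that $|\mathrm d\delta|=\delta\,|\mathrm dv|/(1+v)$. This gives
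$$\int_0^{\delta_x}w_\delta(x)\,\mathrm d\delta\le\frac{\delta_x}{1-z}\int_{-z}^z\Big(1-\frac{v^2}{z^2}\Big)\mathrm dv=\frac{4z\,\delta_x}{3(1-z)}.$$
Only states $x\le s\Lambda'R/d$ contribute, and their values $\delta_x$ sum to at most $s\Lambda'(1+\ln R)$. Therefore
$$\int_{d/R}^dm(\delta)\,\frac{\mathrm d\delta}\delta\le\frac{4sz}{3(1-z)}(1+\ln R)+o(1).\tag{8}$$

Compare (7) with (8), letting $d\to0$ and then $R\to\infty$. For every $z\in(0,1)$ we obtain
$$\frac t2-1\ge z^2\Big(1-\frac z2-\frac{4sz}{3(1-z)}\Big).$$
The choice $z=1/(2s)$ gives $t\ge2+\frac1{6s^2}-O(s^{-3})$. ∎
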